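# Federated Offline Reinforcement Learning with Function Approximation: Collaborative Coverage Suffices for Models but Not for Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tabular Markov decision processes (MDPs), agents whose offline datasets only jointly cover an optimal policy can learn a near-optimal policy with little communication. We determine what remains of this under general function approximation, where neither samples nor communication should grow with the state space.

For any realizable finite class $\mathcal P$ of *models*, collaborative single-policy coverage suffices. With horizon $H$ and average concentrability $C^\star_{\mathsf{avg}}$, we learn an $\varepsilon$-optimal policy from $\widetilde O(H^2C^\star_{\mathsf{avg}}\log|\mathcal P|/\varepsilon^2)$ episodes per agent, even in one round. For two agents, the optimal communication is $\widetilde\Theta(H^2\log|\mathcal P|/\varepsilon)$ bits. The sample bound is optimal among communication-efficient protocols, so linear speedup is impossible in general.

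For Bellman-complete classes of *value functions*, collaborative single-policy coverage does not suffice. With two agents and horizon two, there are problems that are easy on pooled data, yet every protocol needs exponentially many episodes or exponentially many bits. At the sample size that suffices for pooling, the agents must send as many bits as their raw data contain, up to logarithmic factors.

## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged trajectories. Pessimistic methods discount whatever the logs cannot confirm, so they need the data to cover only one good policy. For large state spaces there are two standard routes to such a guarantee. One assumes a small class containing the true model (Uehara and Sun, 2022). The other assumes a small class of value functions closed under Bellman backups (Xie et al., 2021). With all data in one place, both give sample complexities independent of the number of states.

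**Federated offline RL.** Logs are often held by agents that cannot pool them. Woo et al. (2024) showed that in tabular MDPs it is enough for the agents to cover the optimal policy *together*. Their model-free algorithm relies on visit counts, which add across agents and tell the server where to be pessimistic. They left function approximation open.

In a large state space, counts are useless because no state is seen twice. An agent's coverage is expressed by the set of hypotheses that its data rule out, and listing this set takes one bit per hypothesis. This leads to the question:

> *Can agents combine their coverage in a large state space without sending their data?*

### 1.1 Our contribution

We answer this question for $M$ agents with $K$ episodes each. All lower bounds hold for arbitrary randomized interactive protocols. Table 1 summarizes the results.

- **Collaborative coverage suffices for model classes.** Our algorithm FedStitch transmits only indices of models. Its communication does not depend on the state space, the dataset size or the concentrability (Theorem 1). A variant uses one round and longer messages (Theorem 2).

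- **The price of pessimism.** Two agents need $\widetilde\Omega(H^2\log|\mathcal P|/\varepsilon)$ bits even with unlimited data, which matches FedStitch (Theorem 3). Under all-policy coverage, a number of bits independent of $\varepsilon$ is enough (Proposition 1). The sample complexity of FedStitch cannot be improved without $|\mathcal P|^{\Omega(1)}$ bits or agents (Theorem 4).

- **Collaborative coverage does not suffice for value classes.** Under the strongest form of Bellman completeness, no protocol has both polynomial sample complexity and polynomial communication (Theorem 5). Federation therefore separates the two standard assumptions exponentially.

| class | reference | episodes per agent | upload per agent | rounds |
|---|---|---|---|---|
| tabular | Woo et al. (2024) | $H^6SC/(M\varepsilon^2)$ | $H^2SA$ numbers | $H$ |
| models | Theorem 1 | $H^2Cd/\varepsilon^2$ | $\kappa H^2d/\varepsilon$ bits | $\kappa H^2/\varepsilon$ |
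| models | Theorem 2 | $H^2Cd/\varepsilon^2$ | $H^3Cd/\varepsilon$ bits | 1 |
| models | Theorem 3 ($M=2$) | any | $\Omega(H^2d/\varepsilon)$ bits | any |
| models | Theorem 4 ($M=e^{o(d)}$) | $\Omega(H^2Cd/\varepsilon^2)$ | $e^{o(d)}$ bits | any |
| values | Theorem 5 ($M=2$) | $K$ | $e^{\Omega(d)}/K$ bits | any |

*Table 1. Here $d$ is the log-size (or log covering number) of the class, $C$ is the average single-policy concentrability (clipped in the first row), and $\kappa=\min\{M,H\}$. Logarithmic factors other than $d$ are hidden. The last three rows are lower bounds.*

### 1.2 Related work

**Offline RL.** Our likelihood confidence sets come from Uehara and Sun (2022). Wang et al. (2024) sharpened the horizon dependence of that method using Hellinger distances. Alternating a policy with an adversarial critic or model appears in Xie et al. (2021, 2022). Zhan et al. (2022) replace completeness by realizable density ratios. Liu et al. (2026) show that completeness for the optimality operator alone is statistically insufficient. All these works are centralized, and our hard instances are easy when centralized.

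**Federated RL.** Collaborative coverage was developed by Woo et al. (2023, 2024). Salgia and Chi (2024) prove communication lower bounds for a family of tabular Q-learning algorithms. Ziomek et al. (2022) study one-round value estimation, and Shihab (2026) studies dynamic programming over a network. Linear function approximation is treated by Zhou et al. (2024) offline and Liang et al. (2026) online. We know of no earlier communication bounds for general classes under collaborative single-policy coverage.

**Communication complexity of learning.** Balcan et al. (2012) and Kane et al. (2019) study distributed classification with shared examples. Proposition 1 adapts the halving protocols of the former. Lemma 3 builds on the Hellinger method of Bar-Yossef et al. (2004), and its set-intersection case is close to a result of Assadi et al. (2019). Theorem 4 adapts the hide-and-seek problem of Shamir (2014) and Braverman et al. (2016). Goldwasser et al. (2020) use a few consistent hypotheses to delimit where a classifier can be trusted, which is related to our local challenges.

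**Notation.** Let $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked, and $c$ denotes a positive universal constant that may change between statements. The Hellinger distance is defined by $\mathsf D^2(p,q)=1-\sum\sqrt{pq}$. Total variation, relative entropy and mutual information are $\mathsf{TV}$, $\mathsf{KL}$ and $I$.

## 2 Background and problem formulation

### 2.1 Background

**Episodic MDPs.** The state space $\mathcal S$ has finite but arbitrarily large size $S$. The action space $\mathcal A$ has size $A$, the horizon is $H$, and the initial distribution $\rho$ is known. A *model* $P$ gives a finitely supported law $P_h(\cdot\mid s,a)$ for the outcome $o=(r,s')\in[0,1]\times\mathcal S$ at each step $h$.

The true model is $P^\star$. Under it, a policy $\pi$ has expected total reward $V^\pi$ and occupancy distributions $d_h^\pi(s,a)$. We write $\pi^\star$ for an optimal Markov policy and $V^\star$ for its value.

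**Function approximation.** A finite model class $\mathcal P$ is *realizable* if $P^\star\in\mathcal P$. A value class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ is *strongly complete* if, for every $h$ and every function $v:\mathcal S\to[0,H-h]$, the backup
$$(s,a)\mapsto \mathbb E_{(r,s')\sim P_h^\star(\cdot\mid s,a)}[r+v(s')]$$
belongs to $\mathcal F_h$. This implies Bellman completeness and $Q^\pi$-realizability for all policies.

### 2.2 Problem formulation: federated offline RL with function approximation

Agent $m\in[M]$ holds a dataset $\mathcal D^m$ of $K$ episodes from a Markov behavior policy $\mu^m$. All episodes are independent. Our algorithms do not know the behavior policies.

In a *protocol*, agents send bits that everyone sees. Each bit depends on the sender's data and private coins, the public coins, and the earlier bits. The public coins and earlier bits determine who speaks next and when to stop. The server outputs $\widehat\pi$ as a function of the public coins and the transcript $\Pi$. The *cost* $B$ is the largest total number of bits sent, so each value of the public coins allows at most $2^B$ transcripts.

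**Goal.** We want $V^\star-V^{\widehat\pi}\le\varepsilon$ with small $K$ and $B$. Upper bounds hold with high probability. Lower bounds concern expected suboptimality, and taking $\delta\asymp\varepsilon/H$ in the upper bounds makes the two comparable.

**Metric.** Write $d_h^m=d_h^{\mu^m}$. We use the unclipped form of the coefficient of Woo et al. (2024).

**Definition 1** (average concentrability). For a Markov policy $\pi$, with $0/0=0$, let
$$C^\pi_{\mathsf{avg}}=\max_{h,s,a}\frac{d_h^\pi(s,a)}{\frac1M\sum_m d_h^m(s,a)},\qquad C^\star_{\mathsf{avg}}=C^{\pi^\star}_{\mathsf{avg}},\qquad C^{\mathsf{all}}_{\mathsf{avg}}=\sup_\pi C^\pi_{\mathsf{avg}}.$$

## 3 Proposed algorithm and theoretical guarantees

### 3.1 Algorithm description

A centralized learner would plan against the intersection of the agents' confidence sets. FedStitch avoids computing this intersection. At each step its policy chooses an action *and an agent to trust*, and each agent checks only the steps assigned to it.

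For models $P,Q$ and a scale $\eta>0$, define the discrepancy
$$g_h[P,Q](s,a)=\min\big\{1,\ \mathsf D^2\big(P_h(\cdot\mid s,a),Q_h(\cdot\mid s,a)\big)/\eta\big\}.$$
Since $\mathsf D$ is a metric,
$$g_h[P,Q]\le 2g_h[P,R]+2g_h[R,Q].\tag{1}$$

**The stitched MDP.** Let $\mathcal L^m(P)$ be the sum of $\log P_h(o\mid s,a)$ over all transitions in $\mathcal D^m$. Agent $m$ uploads a maximizer $\widehat P^m\in\mathcal P$ and keeps the confidence set
$$\mathcal P^m=\{P\in\mathcal P:\mathcal L^m(P)\ge\mathcal L^m(\widehat P^m)-\zeta\}.$$

The stitched MDP has actions $u\in(\mathcal A\times[M])\cup\{\bot\}$. Action $(a,m)$ draws its outcome from $\widehat P_h^m(\cdot\mid s,a)$. Action $\bot$ ends the episode with no further reward. Let $\widehat{\mathbb E}_\pi$, $\widehat V^\pi$ and $\widehat r$ denote expectation, value and mean reward in this MDP. Along a trajectory, set
$$G^m[P]=\sum_{h:\,m_h=m}g_h[\widehat P^m,P](s_h,a_h).$$

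**Soft planning.** For a reward table $\theta=\{\theta_h(s,a,m)\}$, set $W_{H+1}=0$ and
$$Z_h(s,(a,m))=\theta_h(s,a,m)+\mathbb E_{\widehat P_h^m(\cdot\mid s,a)}W_{h+1}(s'),\qquad Z_h(s,\bot)=0,$$
$$W_h(s)=\log\sum_u e^{Z_h(s,u)},\qquad \pi_h^\theta(u\mid s)=e^{Z_h(s,u)-W_h(s)},\qquad \Phi(\theta)=\mathbb E_{s\sim\rho}W_1(s).$$

**Algorithm 1 (FedStitch).** After the models $\widehat P^m$ are shared, repeat for $t=1,\dots,T$:

1. **Planning.** Everyone computes $\pi_t=\pi^{\theta_t}$, where
$$\theta_t=\frac1\kappa\Big(\frac{t}{5H}\,\widehat r-\sum_{j<t}b_j\Big).$$

2. **Local challenge.** Each agent $m$ uploads
$$P_t^m\in\arg\max_{P\in\mathcal P^m}\widehat{\mathbb E}_{\pi_t}\big[1-e^{-G^m[P]}\big].$$

3. **Pessimistic scoring.** Set $b_{t,h}(s,a,m)=g_h[\widehat P^m,P_t^m](s,a)$ and
$$e_t=\sum_m\widehat{\mathbb E}_{\pi_t}\big[1-e^{-G^m[P_t^m]}\big],\qquad v_t=\widehat V^{\pi_t}-5He_t.$$

The output $\widehat\pi$ is the $\pi_t$ with the largest $v_t$, with the agent index dropped and $\bot$ replaced by a fixed action. It is a Markov policy.

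### 3.2 Choices of key parameters

For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, take
$$\zeta=\log\frac{3M|\mathcal P|}{\delta},\qquad \eta=\frac{\varepsilon}{24H},\qquad \kappa=\min\{M,H\},\qquad T=\Big\lceil\frac{20\kappa H^2\log(AM+1)}{\varepsilon}\Big\rceil.$$

**A step size that does not shrink with $\varepsilon$.** A standard no-regret argument would need order $1/\varepsilon^2$ rounds. Two facts allow $1/\varepsilon$. First, $\widehat r$ is known in advance, so $\theta_t$ already includes round $t$'s reward, as in optimistic online learning (Rakhlin and Sridharan, 2013). Second, a covered policy has a small penalty, so we can afford to charge it a constant multiple of that penalty. The factor $\kappa$ bounds the number of agents that one trajectory can use.

### 3.3 Theoretical guarantees

**Theorem 1.** *Let $\mathcal P$ be realizable. With probability at least $1-\delta$, FedStitch satisfies, for all Markov policies $\pi$,*
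$$V^\pi-V^{\widehat\pi}\le\frac\varepsilon2+\frac{3700\,H^2C^\pi_{\mathsf{avg}}\,\zeta}{\varepsilon K}.\tag{2}$$
*In particular, $\widehat\pi$ is $\varepsilon$-optimal if $K\ge7400H^2C^\star_{\mathsf{avg}}\zeta/\varepsilon^2$. Each agent uploads $(T+1)\lceil\log_2|\mathcal P|\rceil$ bits.*

**A single round.** Interaction is what makes the cost independent of concentrability. It is not needed for learning.

**Theorem 2.** *There is a one-round protocol that satisfies (2), with a larger universal constant, with probability at least $1-2\delta$. Each agent uploads at most $\lceil\log_2|\mathcal P|\rceil+H\lceil\varepsilon K/36\rceil\lceil\log_2A\rceil$ bits.*

At $K\asymp H^2C^\star_{\mathsf{avg}}\zeta/\varepsilon^2$, this is $\widetilde O(H^3C^\star_{\mathsf{avg}}\log|\mathcal P|/\varepsilon)$ bits.

**The price of pessimism.** One model takes $\log_2|\mathcal P|$ bits to name. The further factor $H^2/\varepsilon$ cannot be avoided.

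**Theorem 3.** *Let $H\ge2$, $\varepsilon\in(0,H/12]$ and $J\in\mathbb N$. There is a class $\mathcal P$ with $A=2$, $S\le JH/\varepsilon$ and $\log|\mathcal P|\le J\log(H^2/\varepsilon)$ with the following property. For any $K$, if a two-agent protocol has expected suboptimality at most $\varepsilon$ whenever $P^\star\in\mathcal P$ and $C^\star_{\mathsf{avg}}\le2$, then $B\ge cJH^2/\varepsilon$.*

For two agents, Theorems 1 and 3 match in $H$, $\varepsilon$ and $\log|\mathcal P|$ up to logarithmic factors. This cost comes from partial coverage, as the next result shows.

**Proposition 1.** *Let $\mathcal P$ be realizable. There is a protocol of cost $B=O(\zeta(M+\log(HSA)))$ whose output is $\varepsilon$-optimal with probability at least $1-2\delta$, provided $K\ge cH^2C^{\mathsf{all}}_{\mathsf{avg}}(\zeta/\varepsilon^2+B/\varepsilon)$.*

On the class of Theorem 3 with $J=1$, all-policy coverage thus needs $O(\log^2(H/\varepsilon))$ bits. Single-policy coverage needs $\Omega(H^2/\varepsilon)$.

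**No linear speedup.** Unlike the tabular bound, (2) has no factor $1/M$. This too is unavoidable.

**Theorem 4.** *Let $n\ge16$, $C\ge2$ and $\varepsilon\in(0,H/8]$. There are a class of $n$ models and a known behavior policy, common to all agents, such that $C^\star_{\mathsf{avg}}\le C$ for every model. Any protocol with expected suboptimality at most $\varepsilon$ on all these models has*
$$K\ge\frac{CH^2}{128\,\varepsilon^2}\log\frac{n}{16MB}.$$

So whenever $MB\le\sqrt{|\mathcal P|}/16$, each agent needs $\Omega(CH^2\log|\mathcal P|/\varepsilon^2)$ episodes. In the worst case, collaboration helps only by improving coverage.

### 3.4 Impossibility for value function classes

**Theorem 5.** *For all $J,n\in\mathbb N$ there are a family of MDPs with $H=A=2$, a value class $\mathcal F$, and two fixed, known behavior policies with the following properties. Let $K_0=\lceil6J\log(400Jn)\rceil$.*

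1. *In every MDP of the family, $\mathcal F$ is strongly complete and $C^\star_{\mathsf{avg}}=2$. For $\alpha\le1$, the log covering number of $\mathcal F$ at sup-norm scale $\alpha$ is $O(J\log(2n/\alpha))$. An episode can be written with $O(n+\log J)$ bits.*

2. *If $K\ge K_0$, the pooled data yield an optimal policy with probability at least $0.99$.*

3. *If $K\ge K_0$, every protocol with expected suboptimality at most $1/5$ on the whole family has*
$$B\ge cJ^2n/K.$$

**An exponential barrier.** Take $J=1$. The class has log covering number $O(\log n)$ at constant scale, and $O(\log n)$ pooled episodes suffice. A protocol can discard data, so part 3 gives $\max\{K,B\}=\Omega(\sqrt n)$ for every $K$.

**Comparison with sharing the data.** Take $K=K_0$ and $n\ge\log J$. The raw data occupy $O(Kn)$ bits, and part 3 gives $B\ge cKn/\log^2(400Jn)$. No protocol improves on pooling by more than this logarithmic factor.

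The ratio of $d^{\pi^\star}$ to the average occupancy also lies in a known class of size $2^J$ (Section 4.3). Assuming realizable density ratios therefore does not remove the barrier.

## 4 Analysis

We state three lemmas and then prove Theorems 1 and 5. The remaining proofs are in the appendices.

### 4.1 Basic facts

**Local confidence sets.** Let $\bar g^m[P,Q]=\sum_h\mathbb E_{d_h^m}g_h[P,Q]$. For a set of episodes $\mathcal D$, let $g_{\mathcal D}[P,Q]$ be the average of $\sum_hg_h[P,Q](s_h,a_h)$ over $\mathcal D$. Put
$$\beta=(3/\eta+2H)\,\zeta/K.$$

**Lemma 1.** *With probability at least $1-\delta$, the following hold for every $m$.*

- *(a) $P^\star\in\mathcal P^m$.*
- *(b) For $P\in\mathcal P^m$, the sum of $\mathsf D^2(P_h(\cdot\mid s,a),P_h^\star(\cdot\mid s,a))$ over all transitions in $\mathcal D^m$ is at most $3\zeta/2$.*
- *(c) For $P\in\mathcal P$, $\ \bar g^m[P,P^\star]\le2g_{\mathcal D^m}[P,P^\star]+2H\zeta/K$.*

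*Consequently,*
$$P^\star,\widehat P^m\in\mathcal P^m\qquad\text{and}\qquad\bar g^m[P,P^\star]\le\beta\ \text{ for all }P\in\mathcal P^m.\tag{3}$$

**Comparing trajectory laws.** The next lemma is a discrete relative of the classical bounds on total variation by the Hellinger process (Jacod and Shiryaev, 2003).

**Lemma 2.** *Let $\eta\le1/2$. Let $p,q$ be the trajectory laws of one policy under models $P,Q$, and let $G=\sum_hg_h[P,Q](s_h,a_h)$. Then*
$$\mathsf{TV}(p,q)\le2\eta+5\,\mathbb E_p[1-e^{-G}].$$

**Locating a planted coordinate.** A *ladder* is a sequence $\nu_0,\dots,\nu_\Lambda$ of product distributions on pairs $(x,y)$ from a finite set, such that

- $\mathsf{TV}(\nu_w,\nu_{w+1})\le1/2$ for all $w<\Lambda$;
- $\nu_0$ and $\nu_\Lambda$ are point masses, at $(x_0,y_0)$ and $(x_1,y_1)$ respectively.

Its *plant* is the pair $(x_0,y_1)$.

For $z\in[J]$ and $j\in[N]$, draw independent uniform $w_{zj}\in\{0,\dots,\Lambda\}$ and $\iota_z\in[N]$. Let $(X_{zj},Y_{zj})$ be the plant if $j=\iota_z$, and an independent draw from $\nu_{w_{zj}}$ otherwise. Agent 1 receives $X$ and agent 2 receives $Y$.

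**Lemma 3.** *Run a protocol of cost $B$ on these inputs. Let $\psi(z,j)\in[0,1]$ be determined by the transcript and public coins, and suppose that $\frac1N\sum_j\psi(z,j)=\frac12$ for every $z$. Then*
$$\frac1J\sum_z\mathbb E\,\psi(z,\iota_z)\ge\frac12-17(\Lambda+1)\sqrt{\frac{B}{JN}}.$$

### 4.2 Proof of Theorem 1

We assume (3) and use nothing else about the data. Extend $P^\star$ to stitched actions by ignoring $m$ and stopping at $\bot$. Write $\mathbb E^\star$ for expectation in this extension.

**Step 1: the scores are pessimistic.** Since $P^\star\in\mathcal P^m$, the choice of $P_t^m$ gives
$$\widehat{\mathbb E}_{\pi_t}\big[1-e^{-\sum_mG^m[P^\star]}\big]\le\sum_m\widehat{\mathbb E}_{\pi_t}\big[1-e^{-G^m[P^\star]}\big]\le e_t.$$
Returns lie in $[0,H]$. By Lemma 2, the true value of $\pi_t$ is at least $\widehat V^{\pi_t}-H(2\eta+5e_t)$. Continuing to play after $\bot$ can only add reward. Hence
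$$V^{\widehat\pi}\ge\max_tv_t-2H\eta.\tag{4}$$

**Step 2: the scores control a potential.** Let $\theta_0'=0$ and $\theta_t'=\theta_t-b_t/\kappa$. Then $\theta_t=\theta'_{t-1}+\widehat r/(5H\kappa)$, so Lemma 5(b) in Appendix A gives
$$\Phi(\theta_t)-\Phi(\theta'_{t-1})\le\frac{\widehat V^{\pi_t}}{5H\kappa}.$$
Lemma 5(c) gives
$$\Phi(\theta_t)-\Phi(\theta_t')\ge\widehat{\mathbb E}_{\pi_t}\big[1-e^{-\frac1\kappa\sum_mG^m[P_t^m]}\big]\ge\frac{e_t}{\kappa}.$$
The last inequality holds because $1-e^{-x}$ is concave and at most $\kappa$ of the $G^m$ are nonzero on any trajectory. Subtract the second display from the first, sum over $t$, and use $\Phi(0)\le H\log(AM+1)$:
$$\max_tv_t\ge\frac{5H\kappa}{T}\Phi(\theta_T')-\frac{5\kappa H^2\log(AM+1)}{T}.\tag{5}$$

**Step 3: a covered policy keeps the potential large.** Fix $\pi$ with $C=C^\pi_{\mathsf{avg}}<\infty$. Let $\widetilde\pi$ draw $a$ from $\pi$ and then draw $m$ with probability proportional to $d_h^m(s,a)$. In the true model, it visits $(s,a,m)$ at step $h$ with probability at most $(C/M)\,d_h^m(s,a)$.

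Put $\bar b=\frac1T\sum_tb_t$. By (1) and (3),
$$\mathbb E^\star_{\widetilde\pi}\sum_mG^m[P^\star]\le C\beta,\qquad\mathbb E^\star_{\widetilde\pi}\sum_h\bar b_h\le4C\beta.$$
By Lemma 2, now with $p$ the true law, the true and stitched laws of $\widetilde\pi$ are within $2\eta+5C\beta$ in total variation.

Let $\sigma$ be the first step at which $5\sum_{h\le\sigma}\bar b_h>1$, or $H+1$ if there is none. Define
$$X=\sum_{h<\sigma}(r_h-5H\bar b_h).$$
Then $|X|\le H$. Also $X\ge\sum_{h\le H}(r_h-10H\bar b_h)$, because the right side is below $-H$ when $\sigma\le H$.

Consider the history-dependent policy that follows $\widetilde\pi$ but plays $\bot$ in place of the action drawn at step $\sigma$. Since $\theta_T'=\frac{T}{5H\kappa}(\widehat r-5H\bar b)$, Lemma 5(a) applied to this policy gives
$$\frac{5H\kappa}{T}\Phi(\theta_T')\ge\widehat{\mathbb E}_{\widetilde\pi}X\ge\mathbb E^\star_{\widetilde\pi}X-2H(2\eta+5C\beta)\ge V^\pi-4H\eta-50HC\beta.\tag{6}$$

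**Step 4: combining the bounds.** By (4), (5) and (6),
$$V^\pi-V^{\widehat\pi}\le6H\eta+\frac{5\kappa H^2\log(AM+1)}T+50HC\beta.$$
The first two terms are each at most $\varepsilon/4$, and $\beta\le74H\zeta/(\varepsilon K)$. This proves (2). ∎

### 4.3 Proof of Theorem 5

In the construction, agent 1 learns that certain states are rewarding, and agent 2 finds a shortcut that seems to lead to them. They must decide whether the shortcut reaches the distribution that agent 1 covered.

**Step 1: the family.** The initial state is uniform on $(z,l)\in[J]\times\{1,2\}$. An MDP is specified by numbers $p_{zli}\in[0,1]$ for $i\in[n]$, and by one *trap* $\iota_z=(l_z,i_z)$ for each $z$.

At step 1, action 1 pays $0$ and action 2 pays $1/2$. Either action leads to a state $(z,l,\xi)$, where $\xi\in\{0,1\}^n$ has independent Bernoulli$(p_{zli})$ coordinates. The one exception is that if $l=l_z$, then $\xi_{i_z}=1$ under action 1 and $\xi_{i_z}=0$ under action 2.

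At step 2, action 2 pays $0$. Action 1 pays $1$, unless $l=l_z$ and $\xi_{i_z}=0$, in which case it pays $0$.

Agent $m$ always plays action $m$.

**Step 2: completeness and coverage.** Let $\mathcal F_2$ consist of the $(2n)^J$ possible step-2 reward functions. Let $\mathcal F_1$ consist of all $[0,2]$-valued tables on the $4J$ initial state-action pairs. This class is strongly complete and has the stated covering number.

An optimal policy plays action 1 at $(z,l_z)$, action 2 at $(z,3-l_z)$, and action 1 at step 2. A wrong first action loses $1/2$. Each first action is played by one agent, and $d_2^{\pi^\star}=d_2^1$ exactly. So $C^\star_{\mathsf{avg}}=2$. The density ratio equals $2$ on the actions of $\pi^\star$ and $0$ on the others, so it is determined by $(l_z)_z$. This proves part 1.

**Step 3: pooled learning.** Call $(z,l,i)$ *suspicious* if, among episodes starting at $(z,l)$, agent 1 never sees $\xi_i=0$ and agent 2 never sees $\xi_i=1$. Every trap is suspicious. Any other triple, with parameter $p$, is suspicious with probability
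$$\Big(1-\frac{1-p}{2J}\Big)^K\Big(1-\frac p{2J}\Big)^K\le e^{-K/(2J)}.$$
A union bound over the $2Jn$ triples proves part 2.

**Step 4: reduction to Lemma 3.** Let $k=\lceil K/J\rceil$, $\Lambda=\lceil5\sqrt k\rceil$ and $\phi=\pi/(2\Lambda)$. Under $\nu_w$, let $x,y\in\{0,1\}^k$ have independent Bernoulli$(\cos^2w\phi)$ entries. Then
$$\mathsf D^2(\nu_w,\nu_{w+1})=1-\cos^{2k}\phi\le k\phi^2,$$
so $\mathsf{TV}(\nu_w,\nu_{w+1})\le\sqrt{2k}\,\phi\le1/2$. This is a ladder with plant $(\mathbf 1,\mathbf 0)$.

Take $N=2n$ with coordinates $j=(l,i)$. The hidden variables of Lemma 3 define an MDP with traps $\iota_z$ and parameters $p_{zli}=\cos^2(w_{zj}\phi)$. Given these variables, each agent's input consists of $k$ independent next states from every initial state, under that agent's action.

Agent 1 always receives rewards $(0,1)$, and agent 2 always receives $(1/2,0)$. So each agent can simulate its dataset by privately drawing $K$ initial states and taking unused next states from its input. It uses $\xi=0$ if it runs out. By the Chernoff bound, some agent runs out with probability at most $4Je^{-K/(6J)}\le0.01$.

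Let $q(z,l)$ be the probability that $\widehat\pi$ plays action 1 at $(z,l)$, and put
$$\psi(z,(l,i))=\tfrac12\big(1-q(z,l)+q(z,3-l)\big).$$
Its average over $(l,i)$ is $1/2$, and
$$V^\star-V^{\widehat\pi}\ge\frac1{2J}\sum_z\psi(z,\iota_z).$$
Thus $\frac1J\sum_z\mathbb E\,\psi(z,\iota_z)$ is at most $0.4$ on real data and at most $0.41$ on simulated data. Lemma 3 gives
$$17(\Lambda+1)\sqrt{B/(2Jn)}\ge0.09.$$
Since $\Lambda+1\le7\sqrt k$ and $k\le2K/J$, part 3 follows. ∎

## 5 Discussions

Under general function approximation, agents can combine their coverage cheaply if they share a small class of models. A small complete class of value functions does not give them this ability. Even with models, pessimism costs order $1/\varepsilon$ bits and linear speedup is lost. These are worst-case statements, and they do not improve the tabular bounds, where speedup is possible. Several questions remain.

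- *Rounds and agents.* Theorems 1 and 2 give two points on a trade-off between rounds and bits that we have not determined. Theorem 3 does not settle how the total cost grows with $M$.

- *Computation.* Our guarantees are information-theoretic. FedStitch needs soft planning and optimization over a confidence set, and Theorem 2 uses exhaustive search.

- *Intermediate assumptions.* Which structure, short of a full model, lets agents test coverage with few bits?

## A Technical lemmas

**Standard facts.** The distance $\mathsf D$ is a metric, $\mathsf D^2$ is convex in each argument, $\mathsf{TV}\le\sqrt2\,\mathsf D$, and $2\mathsf D^2\le\mathsf{KL}$. If $X_1,\dots,X_n$ are independent given $R$, then $\sum_iI(X_i;\Pi\mid R)\le I(X_1,\dots,X_n;\Pi\mid R)$.

Protocols have the *rectangle property*: for fixed public coins, the probability of a transcript is a product of one factor per agent, each depending only on the transcript and that agent's input.

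**Lemma 4.** *Let $\bar Y$ be the mean of $n$ independent copies of $Y\in[0,H]$. Each of the inequalities*
$$\mathbb EY\le2\bar Y+2Hx/n,\qquad\bar Y\le2\mathbb EY+Hx/n$$
*fails with probability at most $e^{-x}$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\mathbb Ee^{-Y/H}\le e^{-\mathbb EY/(2H)}$ and $\mathbb Ee^{Y/H}\le e^{2\mathbb EY/H}$. Apply Markov's inequality to the products. ∎

**Lemma 5** (soft planning). *Let all tables vanish at $\bot$, and let all sums stop there.*

- *(a) $\Phi(\theta)\ge\widehat{\mathbb E}_\pi\sum_h\theta_h$ for every history-dependent $\pi$, and $\Phi(0)\le H\log(AM+1)$.*
- *(b) $\Phi(\theta)-\Phi(\theta-f)\le\widehat{\mathbb E}_{\pi^\theta}\sum_hf_h$.*
- *(c) $\Phi(\theta)-\Phi(\theta-f)\ge\widehat{\mathbb E}_{\pi^\theta}[1-e^{-\sum_hf_h}]$.*

*Proof.* Backward induction with the identity $\log\sum_ue^{z_u}=\max_p\sum_up_u(z_u-\log p_u)$ gives
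$$\Phi(\theta)=\max_\pi\widehat{\mathbb E}_\pi\sum_h\big(\theta_h(s_h,u_h)-\log\pi(u_h\mid\text{history})\big),$$
with the maximum attained at $\pi^\theta$. Each step contributes entropy between $0$ and $\log(AM+1)$, which proves (a). Inserting $\pi^\theta$ into the formula for $\Phi(\theta-f)$ proves (b).

For (c), let $\Delta_h$ be the decrease in $W_h$ when $\theta$ is replaced by $\theta-f$, with $\Delta=0$ after $\bot$. By the recursion and Jensen's inequality,
$$e^{-\Delta_h(s)}=\mathbb E_{u\sim\pi_h^\theta(\cdot\mid s)}\,e^{-f_h(s,u)-\mathbb E_{s'}\Delta_{h+1}(s')}\le\mathbb E_{u,s'}\,e^{-f_h(s,u)}e^{-\Delta_{h+1}(s')}.$$
Iterating gives $e^{-\Delta_1(s)}\le\widehat{\mathbb E}_{\pi^\theta}[e^{-\sum_hf_h}\mid s_1=s]$. Now use $\Delta_1\ge1-e^{-\Delta_1}$ and average over $\rho$. ∎

## B Proofs for main results

### B.1 Proof of Lemma 1

Fix $m$ and $P$. Let $\Sigma$ be the sum in (b), and let $\Delta=\mathcal L^m(P)-\mathcal L^m(P^\star)$. For each transition, given its past and its state-action pair,
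$$\mathbb E\,\frac{P_h(o)}{P_h^\star(o)}\le1,\qquad\mathbb E\sqrt{\frac{P_h(o)}{P_h^\star(o)}}=1-\mathsf D^2\le e^{-\mathsf D^2}.$$
Hence $\mathbb Ee^{\Delta}\le1$ and $\mathbb Ee^{\Delta/2+\Sigma}\le1$. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$ we have $\Delta\le\zeta$ and $\Delta/2+\Sigma\le\zeta$ for all $m$ and $P$.

The first inequality gives (a). For $P\in\mathcal P^m$ we have $\Delta\ge-\zeta$, so the second gives (b). Lemma 4 with $x=\zeta$ gives (c), except with probability $\delta/3$. Finally, (b) implies $g_{\mathcal D^m}[P,P^\star]\le3\zeta/(2\eta K)$, and (3) follows. ∎

### B.2 Proof of Lemma 2

Let $x_h=\mathsf D^2(P_h(\cdot\mid s_h,a_h),Q_h(\cdot\mid s_h,a_h))$. Let $\sigma$ be the first $h$ with $x_1+\dots+x_h>\eta$, or $H+1$ if there is none. Whether $h<\sigma$ is known before the outcome $o_h$ is drawn. Put
$$Z=\sum_{h<\sigma}x_h\le\eta,\qquad u=\mathbb E_p\min\{1,G\}=\mathbb E_p\min\Big\{1,\sum_hx_h/\eta\Big\}.$$
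Then $\mathbb E_pZ\le\eta u$ and $p(\sigma\le H)\le u$.

Let $q'$ draw outcomes from $Q$ at steps $h<\sigma$ and from $P$ afterwards. Write $Y=\sqrt{q'/p}$ and $D=\mathsf D(p,q')$. Then $\mathbb E_pY=1-D^2$ and $\mathbb E_p(Y-1)^2\le2D^2$.

Successive conditioning gives $\mathbb E_p[Y/\prod_{h<\sigma}(1-x_h)]=1$. Since $Z\le1/2$, the reciprocal of the product is at most $1/(1-Z)\le1+2Z$. Therefore
$$D^2\le2\mathbb E_p[YZ]\le2\mathbb E_pZ+2\sqrt{2D^2\,\mathbb E_pZ^2}\le2\mathbb E_pZ+\tfrac12D^2+4\mathbb E_pZ^2.$$
Using $Z^2\le Z/2$ gives $D^2\le8\eta u$.

The laws $q$ and $q'$ agree on trajectories with $\sigma=H+1$. Hence
$$\mathsf{TV}(p,q)=\sum(p-q)_+\le u+\mathsf{TV}(p,q')\le u+4\sqrt{\eta u}\le2\eta+3u.$$
The inequality $3\min\{1,G\}\le5(1-e^{-G})$ finishes the proof. ∎

### B.3 Proof of Lemma 3

Fix the public coins, and let $\mathbf w=(w_{zj})$. For $i\ne j$, define
$$I_{zij}=I(X_{zj},Y_{zj};\Pi\mid\mathbf w,\iota_{-z},\iota_z=i).$$
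The coordinates are independent given $(\mathbf w,\iota)$, so
$$\frac1N\sum_z\sum_{i\ne j}I_{zij}\le I(X,Y;\Pi\mid\mathbf w,\iota)\le B\log2.\tag{7}$$

**Adding a second plant.** Fix $z$ and $i\ne j$, and condition on $\iota_z=i$. Let $R$ consist of $\iota_{-z}$ and all entries of $\mathbf w$ except $w_{zj}$. Let $\Gamma_{xy}$ be the law of $(R,\Pi)$ when coordinate $(z,j)$ is set to $(x,y)$. Let $\Gamma_w$ be its average under $\nu_w$, and let $\bar\Gamma$ be the average of the $\Gamma_w$.

Put $a_w^2=\mathbb E_{(x,y)\sim\nu_w}\mathsf D^2(\Gamma_{xy},\Gamma_w)$. Since $R$ is independent of $(w_{zj},X_{zj},Y_{zj})$,
$$I_{zij}=\frac1{\Lambda+1}\sum_w\mathbb E_{\nu_w}\mathsf{KL}(\Gamma_{xy}\,\|\,\Gamma_w)\ge\frac2{\Lambda+1}\sum_wa_w^2.$$

The measure $\min\{\nu_w,\nu_{w+1}\}$ has mass at least $1/2$. Integrating the triangle inequality through $\Gamma_{xy}$ against it gives $\mathsf D(\Gamma_w,\Gamma_{w+1})\le2(a_w+a_{w+1})$. So any two of the $\Gamma_w$ are within
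$$\Delta:=4\sum_wa_w\le(\Lambda+1)\sqrt{8I_{zij}}.$$
By convexity, $\mathsf D(\Gamma_0,\bar\Gamma)\le\Delta$ as well.

Given $R$, the remaining inputs of the two agents are independent. The rectangle property thus gives $\Gamma_{xy}=f_xf'_y$ for nonnegative functions $f_x,f'_y$ of $(R,\Pi)$. By the AM-GM inequality,
$$\sum(f_{x_0}+f_{x_1})\sqrt{f'_{y_0}f'_{y_1}}\ge2\sum\sqrt{f_{x_0}f_{x_1}f'_{y_0}f'_{y_1}}.$$
This is the Pythagorean inequality of Bar-Yossef et al. (2004):
$$\mathsf D^2(\Gamma_{x_0y_0},\Gamma_{x_0y_1})+\mathsf D^2(\Gamma_{x_1y_0},\Gamma_{x_1y_1})\le2\mathsf D^2(\Gamma_{x_0y_0},\Gamma_{x_1y_1}).$$
Since $\Gamma_{x_0y_0}=\Gamma_0$ and $\Gamma_{x_1y_1}=\Gamma_\Lambda$, we get $\mathsf D(\Gamma_{x_0y_1},\bar\Gamma)\le(1+\sqrt2)\Delta$. Hence
$$\mathsf{TV}(\Gamma_{x_0y_1},\bar\Gamma)\le10(\Lambda+1)\sqrt{I_{zij}}.$$

**Moving the plant.** Let $\Pi^{zi}$ be the law of the transcript given $\iota_z=i$. It is the transcript marginal of $\bar\Gamma$. The transcript marginal of $\Gamma_{x_0y_1}$ is the law with plants at both $i$ and $j$, which is symmetric in $i$ and $j$. Therefore
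$$\mathsf{TV}(\Pi^{zi},\Pi^{zj})\le10(\Lambda+1)\big(\sqrt{I_{zij}}+\sqrt{I_{zji}}\big).$$
By (7) and Cauchy-Schwarz, the average of the left side over all $z,i,j$ is at most $17(\Lambda+1)\sqrt{B/(JN)}$. Finally,
$$\mathbb E_{\Pi^{zi}}\psi(z,i)\ge\mathbb E_{\Pi^{zj}}\psi(z,i)-\mathsf{TV}(\Pi^{zi},\Pi^{zj}).$$
Averaging over $z,i,j$ proves the lemma. ∎

### B.4 Proof of Theorem 2

Each agent describes its confidence set through synthetic episodes, whose states the server can regenerate.

Let $K'=\lceil2H\zeta/\beta\rceil\le\lceil\varepsilon K/36\rceil$. A *code* consists of a model $Q\in\mathcal P$ and a list of $K'H$ actions. It decodes into $K'$ episodes $\mathcal D'$ by playing these actions in $Q$, with initial states and outcomes sampled by inverse transform from public uniform variables. It defines the set
$$\mathcal P'=\{P\in\mathcal P:g_{\mathcal D'}[P,Q]\le3\beta\}.$$
Agent $m$ sends any code that satisfies
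$$\mathcal P^m\subseteq\mathcal P'\subseteq\{P:g_{\mathcal D^m}[P,\widehat P^m]\le30\beta\},\tag{8}$$
or an arbitrary code if none does. The agent can check (8) from its own data.

**A suitable code exists.** Take $Q=P^\star$ and choose the actions by running $\mu^m$. Then $\mathcal D'$ consists of $K'$ independent episodes of $\mu^m$. Omit the argument $[P,P^\star]$. By Lemma 4, except with probability $\delta$, all $m$ and $P$ satisfy
$$g_{\mathcal D'}\le2\bar g^m+\beta/2,\qquad\bar g^m\le2g_{\mathcal D'}+\beta,\qquad g_{\mathcal D^m}\le2\bar g^m+\beta/2.$$
Assume also the event of Lemma 1, which gives $g_{\mathcal D^m}[\widehat P^m,P^\star]\le\beta/2$.

The first inequality and (3) give $\mathcal P^m\subseteq\mathcal P'$. For $P\in\mathcal P'$, the other two give $\bar g^m\le7\beta$ and then $g_{\mathcal D^m}\le14.5\beta$. By (1), the second inclusion in (8) holds.

**Every suitable code works.** Suppose (8) holds. Then $P^\star\in\mathcal P'$. For $P\in\mathcal P'$, (1) gives $g_{\mathcal D^m}[P,P^\star]\le61\beta$, and Lemma 1(c) gives $\bar g^m[P,P^\star]\le123\beta$.

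So (3) holds with $\mathcal P'$, $Q$ and $123\beta$ in place of $\mathcal P^m$, $\widehat P^m$ and $\beta$. The server runs Algorithm 1 by itself on these sets, and Section 4.2 applies. ∎

### B.5 Proof of Theorem 3

Let $L=\lfloor H/2\rfloor$, $n=\lfloor L/(2\varepsilon)\rfloor\ge2$ and $N=nL$. Then $H^2/(36\varepsilon)\le N\le H^2/\varepsilon$.

**The class.** The states are $(z,l)\in[J]\times\mathbb Z_n$ and an absorbing sink with reward $0$. The initial state is uniform over the pairs $(z,l)$. The state does not change unless it enters the sink. At steps $h\le L$, action *risky* pays $1$ and action *safe* pays $0$. At later steps both pay $1$.

A model has one trap $\iota_z=(l_z,h_z)\in\mathbb Z_n\times[L]$ for each $z$. Playing risky in state $(z,l_z)$ at step $h_z$ pays $0$ and leads to the sink. There are $N^J$ models. It is optimal to play safe exactly at the traps.

**The data.** Use the ladder
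$$\delta_{(1,0)},\quad\mathrm{Unif}\{(1,0),(0,0)\},\quad\mathrm{Unif}\{(0,0),(0,1)\},\quad\delta_{(0,1)},$$
with coordinates $j=(l,h)$. Here $\Lambda=3$ and the plant is $(1,1)$. Agent 1 plays safe exactly where $X_{zj}=1$, and agent 2 exactly where $Y_{zj}=1$.

Both agents play safe at every trap, so neither enters the sink. Everywhere else at least one of them plays risky. Thus $C^\star_{\mathsf{avg}}\le2$, and each agent can simulate any number of episodes from its own input.

**The loss.** Let $q(z,l,h)$ be the probability that $\widehat\pi$ plays safe at step $h$, starting from $(z,l)$ in the MDP without traps. Define
$$\psi(z,(l,h))=\frac12\Big(1-q(z,l,h)+\frac1L\sum_{h'\le L}q(z,l+1,h')\Big).$$
Its average over $(l,h)$ is $1/2$. Falling into a trap loses at least $H-L\ge L$. Each safe action in $(z,l_z+1)$ during the first $L$ steps loses $1$. Hence
$$V^\star-V^{\widehat\pi}\ge\frac{2L}{nJ}\sum_z\psi(z,\iota_z)\ge\frac{4\varepsilon}J\sum_z\psi(z,\iota_z).$$
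Expected suboptimality at most $\varepsilon$ and Lemma 3 give $68\sqrt{B/(JN)}\ge1/4$. ∎

### B.6 Proof of Proposition 1

Write $x=(h,s,a)$ and $P(x)=P_h(\cdot\mid s,a)$. The agents upload their models $\widehat P^m$. Everyone maintains weights on $\mathcal P$, initially all equal to $1$.

Let $R_m(x)$ be the smallest radius such that the models with $\mathsf D(P(x),\widehat P^m(x))\le R_m(x)$ carry more than half the weight. Define $\bar P(x)=\widehat P^{m}(x)$ for the first $m$ that minimizes $R_m(x)$. For every $m$, put $D_m(x)=\mathsf D(\bar P(x),\widehat P^m(x))$.

Two sets that each carry more than half the weight intersect, so $D_m(x)\le2R_m(x)$. By minimality of $R_m(x)$, the set
$$E_m(x)=\{P:\mathsf D(P(x),\widehat P^m(x))\ge D_m(x)/2\}$$
carries at least half the weight.

**The protocol.** In each iteration, every agent reports whether $\sum_{x\in\mathcal D^m}D_m(x)^2>24\zeta$. If no agent does, the protocol stops. Otherwise the first such agent samples $x\in\mathcal D^m$ with probability proportional to $D_m(x)^2$ and uploads it. All weights in $E_m(x)$ are then halved.

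At most $\lceil16\zeta\rceil$ iterations are run, and the output is an optimal policy of the final $\bar P$. The cost is as stated.

**Termination.** Assume the event of Lemma 1. If $P^\star\in E_m(x)$, then $D_m(x)^2\le4\mathsf D^2(P^\star(x),\widehat P^m(x))$. By Lemma 1(b), an iteration therefore halves the weight of $P^\star$ with probability at most $6\zeta/(24\zeta)=1/4$.

The ratio of the total weight to the weight of $P^\star$ starts at $|\mathcal P|$ and is always at least $1$. Each halving multiplies its conditional expectation by at most $\frac34\cdot\frac54$. So the stopping rule is met, except with probability $|\mathcal P|(15/16)^{16\zeta}\le\delta/3$.

**Accuracy.** When the stopping rule is met, Lemma 1(b) gives
$$\sum_{x\in\mathcal D^m}\mathsf D^2(\bar P(x),P^\star(x))\le51\zeta\qquad\text{for every }m.$$
The transcript determines $\bar P$, so $\bar P$ lies in a fixed set of at most $2^B$ models. Lemma 4 and a union bound give, except with probability $\delta/3$,
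$$\bar g^m[\bar P,P^\star]\le\beta':=\big(102\zeta/\eta+2H(B+\zeta)\big)/K\qquad\text{for every }m.$$
By Lemma 2, the values of any Markov policy under $\bar P$ and $P^\star$ differ by at most $H(2\eta+5C^{\mathsf{all}}_{\mathsf{avg}}\beta')$. The suboptimality is at most twice this, which is at most $\varepsilon$ for the stated $K$. ∎

### B.7 Proof of Theorem 4

**The class.** Let $\gamma=4\varepsilon/H\le1/2$. The initial state $s$ is uniform on $\{\pm1\}^n$, and the actions are $-1,0,1$. In model $i\in[n]$, the first action $a$ leads to an absorbing state $y\in\{\pm1\}$ with probability $(1+2\gamma as_iy)/2$. All $H$ rewards equal $\mathbb I\{y=1\}$.

The behavior policy first plays each of $\pm1$ with probability $1/C$, and otherwise $0$. It plays $0$ afterwards. The policy that plays $s_i$ and then $0$ is optimal, and it has $C^\star_{\mathsf{avg}}\le C$.

Let $u_i=\mathbb E_{s\sim\rho,\,a\sim\widehat\pi}[as_i]\in[-1,1]$. The suboptimality in model $i$ is $4\varepsilon(1-u_i)$, so $\mathbb E_iu_i\ge3/4$. By Bessel's inequality, $\frac1n\sum_iu_i\le n^{-1/2}\le1/4$ for every policy.

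Let index $0$ denote the model with $\gamma=0$. Let $Z$ consist of the public coins, the transcript, and all first actions $a$ and signs $y$ in the data. Let $\tau_i$ be the total variation distance between the laws of $Z$ under models $0$ and $i$. Since $\mathbb E_iu_i\le\mathbb E_0u_i+2\tau_i$,
$$\frac1n\sum_i\tau_i\ge\frac14.\tag{9}$$

**Bounding the distances.** Let $\xi_{mi}\in\{\pm1\}^K$ collect the $i$th coordinates of agent $m$'s initial states. Under model $0$, these vectors are independent of each other and of the public coins, actions and signs. So $I_{mi}=I_0(\xi_{mi};Z)$ satisfies $\sum_{m,i}I_{mi}\le B$.

Agent $m$'s likelihood ratio of model $i$ to model $0$ is $L_{mi}=\prod_k(1+2\gamma a_ks_{k,i}y_k)$. It satisfies
$$\mathbb E_0L_{mi}^2=\chi:=(1+8\gamma^2/C)^K.$$
By the rectangle property, the datasets are independent given $Z$. The likelihood ratio of $Z$ is therefore $\prod_m\lambda_{mi}$, where $\lambda_{mi}=\mathbb E_0[L_{mi}\mid Z]$ has mean $1$. Hence
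$$\tau_i=\mathbb E_0\Big(1-\prod_m\lambda_{mi}\Big)_+\le\sum_m\mathbb E_0(1-\lambda_{mi})_+=\frac12\sum_m\mathbb E_0|1-\lambda_{mi}|.$$

Let $p$ be the law of $\xi_{mi}$ given $Z$, and let $q$ be uniform. For fixed actions and signs, $\mathbb E_qL_{mi}=1$. Cauchy-Schwarz and $\sum(\sqrt p-\sqrt q)^2\le\mathsf{KL}(p\|q)$ give
$$|1-\lambda_{mi}|\le\sqrt{\mathsf{KL}(p\|q)}\,\sqrt{2\mathbb E_pL_{mi}^2+2\mathbb E_qL_{mi}^2}.$$
A second application of Cauchy-Schwarz bounds its expectation by $2\sqrt{\chi I_{mi}}$. Summing over $m$ and averaging over $i$,
$$\frac1n\sum_i\tau_i\le\sqrt{\chi MB/n}.$$
With (9), this gives $\chi\ge n/(16MB)$. Since $\log\chi\le128\varepsilon^2K/(CH^2)$, the theorem follows. ∎
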